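# A tight hardness bound for the additive term in pseudo-polynomial Strip Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strip Packing asks for a packing of axis-parallel rectangles into a strip of width $W$ with minimum height. A height of $(1+\varepsilon)\mathrm{OPT}+h_{\max}$ can be reached in polynomial time, where $h_{\max}$ is the largest item height. A reduction from Partition shows that the coefficient of $h_{\max}$ cannot be lowered unless $\mathrm P=\mathrm{NP}$. This reduction says nothing about algorithms whose running time is polynomial in $W$, and such algorithms do beat the ratio $3/2$ derived from it. We ask whether they can also beat the additive term. Previous results place the best coefficient between $1/3$ and $1$.

We prove that it is $1$: unless $\mathrm P=\mathrm{NP}$, for every $c<1$ there is an $\varepsilon>0$ such that no pseudo-polynomial algorithm guarantees height $(1+\varepsilon)\mathrm{OPT}+c\,h_{\max}$. This holds even if all items have nearly the same height. Under the same assumption, the best pseudo-polynomial ratio for instances with $h_{\max}\le\alpha\,\mathrm{OPT}$ is $1+\alpha-o(\alpha)$ as $\alpha\to0$.

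## 1 Introduction

An instance of Strip Packing consists of a strip of width $W\in\mathbb N$ and rectangular items with integral widths and heights. A packing places all items in the strip, without rotating them, so that their interiors are disjoint. We write $\mathrm{OPT}$ for the minimum height of a packing and $h_{\max}$ for the largest item height. An algorithm is *pseudo-polynomial* if its running time is polynomial in $W$ and the input length.

By a reduction from Partition, it is NP-hard to decide whether items of height $1$ need height $2$ or height $3$. This has two consequences for polynomial algorithms if $\mathrm P\ne\mathrm{NP}$. No ratio below $3/2$ is possible, and the coefficient of $h_{\max}$ in the guarantee $(1+\varepsilon)\mathrm{OPT}+h_{\max}$ of Jansen and Solis-Oba [10] is optimal.

Partition can be solved in pseudo-polynomial time, and the first barrier indeed disappears in that setting. Jansen and Rau [8] achieve the ratio $5/4+\varepsilon$, which matches a lower bound of Henning, Jansen, Rau and Schmarje [6]. The instances of [6] have $h_{\max}=3$ and separate height $4$ from height $5$, so they only force an additive loss of $h_{\max}/3$. It is therefore natural to ask whether the second barrier disappears too:

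> Is there a constant $c<1$ such that, for every $\varepsilon>0$, a packing of height $(1+\varepsilon)\mathrm{OPT}+c\,h_{\max}$ can be found in pseudo-polynomial time?

To our knowledge this question has not been studied. Our main result answers it.

**Theorem 1.** *For every $\eta\in(0,1)$ there are integers $m$ and $h$ such that it is NP-hard to distinguish $\mathrm{OPT}\le m$ from $\mathrm{OPT}>m+(1-\eta)h$ for instances with $h_{\max}=h$. This holds even if $W$ is polynomially bounded in the number of items and there are at most eleven item heights, all at least $(1-\eta)h$.*

Since $m$ is a constant, the term $\varepsilon\,\mathrm{OPT}$ cannot absorb this gap when $\varepsilon$ is small.

**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, for every $c<1$ there is an $\varepsilon>0$ such that no pseudo-polynomial algorithm always finds a packing of height at most $(1+\varepsilon)\mathrm{OPT}+c\,h_{\max}$.*

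Let $\varrho(\alpha)$ be the infimum of the ratios achievable in pseudo-polynomial time on instances with $h_{\max}\le\alpha\,\mathrm{OPT}$. If $\mathrm P\neq\mathrm{NP}$, then $\varrho(\alpha)=5/4$ for $\alpha\ge3/4$ by [6, 8]. We determine the behavior at the other end.

**Corollary 2.** *Unless $\mathrm P=\mathrm{NP}$, it holds that $1+\alpha-o(\alpha)\le\varrho(\alpha)\le1+\alpha$ as $\alpha\to0$.*

The algorithm of [8] rests on a structural result which groups the tall and vertical items into a constant number of boxes, each reserved for one rounded height. Our construction limits results of this kind without any complexity assumption. We say that a packing *splits into $k$ uniform boxes* if there are $k$ rectangles with disjoint interiors such that every item lies in one of them and items in the same rectangle have equal height.

**Theorem 2.** *For every $\eta\in(0,1)$ and every $n$ there is an instance with $O_\eta(n)$ items, $W\le(n+1)^{O_\eta(1)}$ and $\mathrm{OPT}=O_\eta(1)$ in which no packing of height at most $\mathrm{OPT}+(1-\eta)h_{\max}$ splits into fewer than $n$ uniform boxes.*

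Theorem 1 also has a scheduling interpretation, with heights as numbers of contiguous machines and widths as processing times. Suppose that jobs of size at most $h$ can meet a common deadline on the constant number $m$ of machines. Then finding a schedule that meets the deadline is strongly NP-hard even with $\lfloor(1-\eta)h\rfloor$ additional machines.

### Related Work

**Additive terms.** Guarantees with an additive multiple of $h_{\max}$ go back to the shelf algorithms of Coffman, Garey, Johnson and Tarjan [3]. Kenyon and Rémila [13] reached $(1+\varepsilon)\mathrm{OPT}+O(h_{\max}/\varepsilon^2)$. The coefficient was reduced to $O(\log(1/\varepsilon)/\varepsilon)$ in [2, 17]. Jansen and Solis-Oba [10] reduced it to $1$, in polynomial time for each fixed $\varepsilon$.

**Pseudo-polynomial time.** The ratios $3/2+\varepsilon$ [11], $7/5+\varepsilon$ [15] and $4/3+\varepsilon$ [4, 7] preceded [8]. The first lower bound, $12/11$, is due to Adamaszek, Kociumaka, Pilipczuk and Pilipczuk [1] and corresponds to an additive loss of $h_{\max}/5$. That paper and [6] are the closest to ours. The threshold $5/4$ also holds for Demand Strip Packing [9]. In contrast, scheduling on non-contiguous machines [11] and guillotine Strip Packing [14] have pseudo-polynomial approximation schemes.

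**Other lower bounds.** A recent preprint [16] gives NP-hardness of every constant additive error for Bin Packing. This does not answer our question, because Bin Packing has a pseudo-polynomial approximation scheme. Kar, Khan and Wiese [12] prove a lower bound on the number of containers for two-dimensional Knapsack with rotations, which is similar in spirit to Theorem 2.

### Methodology and Organization of this Paper

After scaling, each of our items has height $1$ plus a small *surplus*, and the items fill exactly $R$ rows of the strip. We start from a gadget of three rows that needs a tiny amount of extra height if an NP-hard instance is unsolvable. The gadget is modeled on the construction of [1]. Encoding constraints in the digits of the widths is also taken from [1, 6]. Our contribution is a way to make the tiny losses of many gadgets add up to almost one full item height.

There are two obstacles. First, adjacent gadgets can share their extra height. We keep them apart with *marker rows*, which have many different horizontal scales.

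The second obstacle is more serious. The total surplus in our packings is far larger than the height of an item. One could try to collect the unused space into a hole of height $1$, and to put there the few items that make the gadgets hard. In particular, one could stack narrow items with surplus along a wall, sorted by width as in linear grouping [13], and move the few that are left over into one extra row. We prevent this with *frame rows*. Each contains two narrow items with surplus, on different scales, and their widths range over a two-dimensional grid. The proof shows that creating a hole would require a long sequence of rows in which both widths vary little in total. The grid contains no such sequence.

Section 2 treats the gadget with its three rows fixed. Section 3 describes the full instance and packs it in the solvable case. Section 4 determines the structure of all packings of small height, and Section 5 derives the results stated above.

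## 2 The Case of Three Fixed Rows

We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [5, problem SP17]. The input consists of positive integers $a_i,b_i,z_i$ for $1\le i\le n$, with $\sum a_i+\sum b_i=\sum z_i$. It is *solvable* if there are permutations $\pi,\pi'$ with $a_i+b_{\pi(i)}=z_{\pi'(i)}$ for all $i$.

Let $Z:=1+\sum z_i$. The gadget has the following items. Their *weights* will later become surpluses.

| Row | Kind | Widths | Weight |
|---|---|---|---|
| 1 | low | $Z+Z^4+a_i$ for $2\le i\le n$, and two *special* items $Z+a_1$ and $Z^4$ | 8 |
| 1 | high | $Z^2+Z^3+b_i$ for $1\le i\le n$ | 9 |
| 2 | $A$ | $Z+a_i$ for $1\le i\le n$ | 25 |
| 2 | $B$ | $Z^2+b_i$ for $1\le i\le n$ | 24 |
| 2 | $C$ | $Z^3$, $n$ times | 22 |
| 2 | $D$ | $Z^4$, $n$ times | 23 |
| 3 | low | $Z+Z^2+z_i$ for $1\le i\le n$ | 9 |
| 3 | high | $Z^3+Z^4$, $n$ times | 11 |

The three rows have the same total width $L$. An *arrangement* places the items of each row side by side in $[0,L]$. The *load* at a non-integral point is the total weight of the three items covering it.

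**Lemma 1.** *There is an arrangement with load at most $42$ everywhere if and only if the input is solvable. In every such arrangement, no two $A$-items are adjacent.*

*Proof.* Given a solution, order row 2 as $A_1B_{\pi(1)}CD\,A_2B_{\pi(2)}CD\cdots$. In row 3, align a low item with each pair $AB$ and a high item with each pair $CD$. In row 1, align a high item with each pair $BC$, a low item with each pair $DA$, and the special items with the first $A$ and the last $D$. The load is $42$ everywhere. We call this arrangement *canonical*.

For the converse, note that the same pairing of total widths shows that every arrangement has average load $42$, whether or not the input is solvable. So a load of at most $42$ is equal to $42$ everywhere. The kinds in rows 1 and 3 must then be (low, low) at an $A$-item, (high, low) at a $B$-item, (high, high) at a $C$-item and (low, high) at a $D$-item.

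Write the position of an item border in base $Z$, and let $n_A,n_B,n_C,n_D$ be the digits of $Z,Z^2,Z^3,Z^4$. No carries occur within a row. At every border in row 3 we have $n_A=n_B$ and $n_C=n_D$. At every border in row 1 we have $n_B=n_C$. Along row 1, the difference $n_A-n_D$ changes only at the two special items, so it stays in $\{0,1\}$ or it stays in $\{-1,0\}$.

Consider a maximal run of $A$- and $B$-items in row 2. It is covered exactly by some $k\ge1$ low items of row 3, so it contains $k$ items of each kind. At its start $n_A=n_B$, and throughout the run $n_C=n_D$ is constant. Every change between $A$ and $B$ is a border in row 1, so $n_B=n_C$ holds at every change. Hence the run has the form $B^iA^kB^{k-i}$.

If $i>0$, then $n_A-n_D=-i$ at the change before the $A$-items. If $i<k$, then $n_A-n_D=k-i$ at the change after them. By the restriction on $n_A-n_D$, this forces $k=1$. Thus every run consists of one $A$-item and one $B$-item and is as wide as one low item of row 3. The lowest digits yield a solution. ∎

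## 3 The Construction in the General Case

From now on we scale the strip to width $1$ and use rational sizes. An item of height $1+t$ has *surplus* $t$, and it is *plain* if $t=0$. A *row* is a set of items of total width $1$. The two sides of the strip are its *walls*. Vertical lines are always chosen to avoid the borders of all items.

We use three integer parameters, each chosen sufficiently large in terms of the earlier ones: first $q$, then a square number $S$, and then $M$. None of them depends on the input. The notation $O(\cdot)$ hides absolute constants only. We set
$$\Phi:=21\cdot672,\qquad N:=q^9,\qquad u:=\frac{672}{S},\qquad R_0:=NSM,$$
$$f:=\frac{21u}{M}=\frac{\Phi q^9}{R_0},\qquad g:=\frac{q^3}{R_0}.$$
Note that $21uS=\Phi$ and $g<f$.

### 3.1 Frame rows

Divide $[1/q,2/q]$ into $q^6$ equal cells and $[3/q,1-1/q]$ into $N$ equal cells. In both cases, number the cells from left to right, starting at $0$. For $0\le i<N$, a *pattern of shape $i$* consists of two intervals:

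- the *guard*, inside cell $i\bmod q^6$ of the first division;
- the *runner*, inside cell $i$ of the second division.

Each must fill more than a fraction $1-1/q$ of its cell. The two intervals divide $[0,1]$ into five *pieces*. A *cut* of the pattern is the total width of a nonempty proper subset of its pieces.

**Lemma 2.** *There is a $\mu\in(0,1/N)$, depending only on $q$, with the following property. For every square $S$ and $\kappa:=\mu/(100\sqrt S)$, there are $S$ rational patterns of each shape and a $\gamma>0$ such that:*

1. *Every piece has width at least $2\mu$. Cuts of patterns of different shapes differ by at least $\mu$. Corresponding cuts of patterns of the same shape differ by at most $\mu/5$.*
2. *Two different patterns of the same shape differ by at least $\kappa$ in the width of the guard or of the runner.*
3. *A multiset of pieces of total width at most $1$ either consists of the five pieces of one pattern or has total width at most $1-\gamma$.*

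*Proof.* Choose one pattern per shape, with endpoints in the interiors of the cells, such that the $4N$ endpoints and $1$ are linearly independent over $\mathbb Q$. Cuts of different shapes are then distinct. Take $\mu$ so small that these cuts differ by at least $2\mu$, all pieces have width at least $3\mu$, and moving the endpoints by at most $\mu$ always gives patterns.

For each shape and each $(j,k)\in\{1,\dots,\sqrt S\}^2$, move the right end of the guard by $2j\kappa$ and the right end of the runner by $2k\kappa$. We then perturb every endpoint by less than $\kappa/4$. For any such perturbation, each endpoint has moved by at most $\mu/40$ in total, and each cut by at most $\mu/10$. This gives properties 1 and 2.

First choose the perturbation so that all $4NS$ endpoints and $1$ are linearly independent. A multiset of total width exactly $1$ must then use the five pieces of each pattern equally often, so it is a single pattern. Only finitely many multisets have total width at most $2$. Therefore this property survives a sufficiently close rational approximation of the endpoints, and it gives property 3. ∎

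For each of the $NS$ patterns we create $M$ *frame rows*, with one item per piece. The guard has surplus $g$, the runner has surplus $f$, and the other three items are plain. There are $R_0$ frame rows. Let $\Lambda:=1/(10N)$. Every frame item is wider than $2\Lambda$.

### 3.2 Marker rows and gadget rows

We add $R_1:=3S+\sum_{j=1}^{2S}(60S)^j$ further rows and index them by $\rho=0,\dots,R_1-1$. Let $T:=4n+1$ and $Q:=T^{R_1}$. Let $W$ be the smallest multiple of $Q$ such that

- $W\Lambda\ge20nQ(L+1)$, and
- all widths of frame items, as well as $\Lambda/(60S)^{2S}$, are multiples of $Q/W$.

Then $W$ is polynomial in $n$ and $Z$. All widths will be multiples of $1/W$. Row $\rho$ has the *tag* $\tau_\rho:=T^\rho/W$. The tags sum to at most $\Lambda/80$.

**Marker rows.** For each *level* $j=1,\dots,2S$, divide $[\Lambda,2\Lambda]$ into $(60S)^j$ equal cells. For each cell $[x,x']$ we create a row $\rho$ with three items:

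- a plain *short* item of width $x+\tau_\rho$;
- a *marker* of width $x'-x-2\tau_\rho$ and surplus $21u$;
- a plain *long* item of width $1-x'+\tau_\rho$.

The marker has positive width because $x'-x\ge Q/W$.

**Gadget rows.** We take $S$ copies of the gadget and call the rows of each copy rows of *type* 1, 2 and 3. In row $\rho$, a gadget item of width $w$ and weight $k$ becomes a *thin* item with surplus $ku$ and width
$$(20nw+\zeta)\,Q/W+\tau_\rho .$$
Here $\zeta=2$ for low items and $\zeta=-2$ for high items. In rows of type 2, we set $\zeta=1$ for $A_1$, $\zeta=-2$ for one $D$-item, and $\zeta=0$ otherwise. One plain *long* item completes each row to width $1$.

A row has at most $4n$ thin items. For any subset of them, the terms involving $\zeta$ and $\tau_\rho$ therefore sum to at most $9nQ/W$ in absolute value. In particular, the thin items of a row have total width less than $\Lambda$. We also obtain the following.

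**Observation 1.** *Place the thin items of a gadget row side by side in any order, starting at a wall. For $0\le i<L$, the point at distance $(i+\frac12)\,20nQ/W$ from that wall lies in the interior of the item that covers $i+\frac12$ in the same order of the unscaled row.*

The instance consists of the items of these $R:=R_0+R_1$ rows. The next lemma explains the purpose of the tags.

**Lemma 3.** *A set of items of total width $1$ is a marker row, a gadget row, or a set of frame items.*

*Proof.* Multiply all widths by $W$ and reduce modulo $Q$. Frame items contribute $0$. The items taken from row $\rho$ contribute $c_\rho T^\rho$, where $|c_\rho|\le4n<T$. By construction, $c_\rho=0$ only if all or none of the items of that row are taken. The congruence $\sum_\rho c_\rho T^\rho\equiv0\pmod Q$ implies successively that $c_0=0$, $c_1=0$, and so on. Finally, a set of total width $1$ that contains a whole row contains nothing else. ∎

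### 3.3 The packing in the solvable case

**Lemma 4.** *If the input is solvable, there is a packing of height at most $R+\Phi+21u+q^{-3}$.*

*Proof.* We will fix an order of the rows and an order of the items within each row. A *path* is a sequence of items in consecutive rows such that the horizontal projections of successive items overlap. Its surplus is the sum of the surpluses of its items.

We place an item of the $r$th row at height $r-1$ plus the largest surplus of a path that ends in this item, not counting the item itself. The items on any vertical line form a path, so this is a packing. Its height is at most $R$ plus the largest surplus of a path.

*Step 1: Ordering the rows.* For $s=1,\dots,S$ we use the following rows, from bottom to top. We describe odd $s$. For even $s$, left and right are exchanged.

1. The marker rows of level $2s-1$, each in the order short, marker, long. They are sorted so that the marker moves to the right.
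2. For $i=0,\dots,N-1$, the $M$ frame rows of the $s$th pattern of shape $i$, with the pieces in their original positions.
3. The marker rows of level $2s$, each in the order long, marker, short. They are sorted so that the marker moves to the right.
4. The rows of types 1, 2 and 3 of gadget $s$. Their thin items start at the right wall and follow the canonical arrangement, with the shortened $D$-item last.

*Step 2: Paths inside a gadget.* Measure the displacement of each border of a thin item from its scaled canonical position, in units of $Q/W$ and away from the wall. In row 2 it lies in $[1,2)$, except at the end of the last thin item, where it is negative. In rows 1 and 3 it lies in $[2,3)$ after a low item and in $[0,1)$ after a high item.

So a high item of row 1 overlaps no $A$- or $D$-item, and a high item of row 3 overlaps no $A$- or $B$-item. Moreover, no thin item of row 2 overlaps a long item of row 1 or 3. A maximal path through a thin item of row 2 therefore uses thin items in all three rows, and these have total surplus at most $42u$.

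*Step 3: Staircases.* Suppose that each of several consecutive rows has a distinguished interval which is a union of items. We call these rows a *staircase* if each interval either equals the previous one or lies entirely to its right. Mirror images are staircases as well.

Once a path has visited a distinguished interval, it stays in or to the left of the current interval. It is strictly to the left from the moment the interval moves. Hence a path visits distinguished intervals in at most one position.

For $1\le s\le S$, the following intervals form a staircase: the thin part of row 3 of gadget $s-1$ (if $s>1$), the markers and runners listed above for $s$, and the thin part of row 1 of gadget $s$. We regard the thin part of row 3 of gadget $S$ as one further staircase.

A path collects surplus at most $21u$ in the distinguished intervals of each staircase. If it uses a thin item of row 2 of gadget $s$, we instead charge its surplus in that gadget equally to staircases $s$ and $s+1$. By Step 2, it collects nothing else in their distinguished intervals. Thus markers, runners and thin items contribute at most $21u(S+1)=\Phi+21u$.

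For each $s$, the guards form $q^3$ staircases, and each position in them has total surplus $Mg$. So the guards contribute at most $Sq^3Mg=q^{-3}$. ∎

## 4 Structure Result

We now consider an arbitrary packing of height $H=R+E$ with $E\le\Phi+1$. The total area shows that $E\ge0$. A horizontal line at height $y$ *meets* an item if the bottom of the item is less than $y$ and its top is at least $y$.

We call the packing a *row packing* if there are $R$ horizontal lines such that every item is met by exactly one of them. The items have total width $R$, so each of these lines then meets a row.

**Lemma 5 (Structure Lemma).** *There is an absolute constant $c_0>0$ such that every packing of height at most $R+\Phi+1-c_0/q$ is a row packing.*

*Proof.* We show that in most parts of the packing there are horizontal lines whose items start at almost the same height. These lines divide the packing into layers. The surplus of the runners then forces the fractional parts of the layer heights to add up to almost $\Phi$.

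*Step 1: Almost all lines meet a pattern.* In this proof, a *line* is a horizontal line at a height in $\frac12\mathbb Z\cap(0,H]$, unless stated otherwise. It is *proper* if the frame items it meets have total width $1$. By Lemma 2, a proper line meets exactly the five pieces of one pattern, in some order. Its four *breakpoints* are cuts of this pattern.

There are at most $H+1$ lines of integral height, and together they meet all frame items. On an improper line, the frame items have total width at most $1-\gamma$. So at most $(H+1-R_0)/\gamma\le(R_1+\Phi+2)/\gamma$ of these lines are improper. The same holds for the lines of non-integral height.

This bound does not depend on $M$. For large $M$, there are thus at most $R_0/(qN)$ improper lines, and $H\le2R_0$.

*Step 2: A potential.* For a proper line $y$ and a vertical line $x$, consider the item that is met by $y$ and crossed by $x$. Let $\delta(x,y)$ be the height of its bottom minus the number of items below it on $x$.

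The value $\delta(x,y)$ is non-negative and non-decreasing in $y$. When the item changes, it grows by at least the surplus of the lower item. It is also at most $H$ minus the number of items on $x$. Hence
$$\Delta(y):=\int_0^1\delta(x,y)\,dx$$
is non-decreasing and lies in $[0,E]$.

Let $\|t\|$ be the distance from $t$ to the nearest integer. The *jump* at a breakpoint is $\|t-t'\|$, where $t$ and $t'$ are the bottoms of the two adjacent items.

**Claim 1.** *Let $y,y'$ be proper lines and $\lambda\le\mu$. If $y$ has jump $J$ at a breakpoint $z$ and $y'$ has no breakpoint in $(z-\lambda,z+\lambda)$, then $|\Delta(y)-\Delta(y')|\ge\lambda J$.*

*Proof.* Within this interval, $y'$ meets a single item, say with bottom $t''$. The line $y$ meets one item on each side of $z$, with bottoms $t$ and $t'$. The function $\delta$ is monotone in $y$ and agrees with the bottoms modulo $1$. Therefore
$$|\Delta(y)-\Delta(y')|\ge\lambda\|t-t''\|+\lambda\|t'-t''\|\ge\lambda J.\qquad\lhd$$

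*Step 3: Few lines have a large jump.* Let $\theta:=q^{-11}$ and $\sigma:=\mu\theta/5$. Both depend only on $q$. A proper line is *rough* if one of its jumps exceeds $\theta$.

**Claim 2.** *There are $O(R_0/q)$ rough lines.*

*Proof.* Divide the proper lines into $O(1/\sigma)$ classes according to $\lfloor\Delta(y)/\sigma\rfloor$. Let $r:=\lceil\sigma R_0/q\rceil$. For large $M$ we have $q\le r\le2\sigma R_0/q$. It suffices to show that a class containing a rough line has fewer than $480r$ lines. Assume the contrary.

All lines of the class have the shape of the rough line. Otherwise, Lemma 2(1) and Claim 1 would give a difference of at least $\mu\theta/4>\sigma$ in $\Delta$. There are $120$ orders of the five pieces and four residues of the height modulo $2$. So we can choose lines $y_1<\dots<y_r$ in the class with the same order and the same residue. No item is met by two of them.

By Lemma 2(1), the $r$ items representing one piece $p$ have a common horizontal range of at least half their width. We have $\Delta(y_r)-\Delta(y_1)<\sigma$. By averaging, this range contains an $x_p$ such that the total increase of $\delta_p(i):=\delta(x_p,y_i)$ is

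- $O(\sigma q)$ if $p$ is plain,
- $O(\sigma q^7)$ if $p$ is the guard,
- $O(\sigma q^9)$ if $p$ is the runner.

All these bounds are below $1/4$. On the other hand, from each index to the next, $\delta_p$ grows by at least $g$ for the guard and by at least $f$ for the runner.

Fix a plain piece $p$, and suppose that $\|\delta_{\rm guard}-\delta_p\|<\sigma$ at two indices $i<i'$. This difference varies by less than $1/4$, so the nearest integer is the same at both indices. It follows that $(i'-i)g\le2\sigma+O(\sigma q)$, and hence
$$i'-i=O(\sigma R_0/q^2)=O(r/q).$$
The same argument applies to the runner and any other piece. It gives $(i'-i)f=O(\sigma q^7)$, and again $i'-i=O(r/q)$.

After deleting $O(r/q)$ indices for each of these seven pairs of pieces, at least $r/2$ lines remain. On each of them, every breakpoint that bounds the guard or the runner has jump at least $\sigma$.

A pattern occurs on at most $M$ of the remaining lines. Between successive remaining lines, the pattern therefore changes at least $r/(2M)-1\ge\sigma q^8S/2-1$ times. At each change, Lemma 2(2) shows that some end of the guard or the runner moves by at least $\kappa/2$. This end is a breakpoint, because the order of the pieces is fixed and an end at a wall does not move. By Lemma 2(1), the other breakpoints of the next line are at distance more than $\mu$ from it.

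By Claim 1, each change increases $\Delta$ by at least $\sigma\kappa/2$. Consequently,
$$\sigma>\Big(\frac{\sigma q^8S}{2}-1\Big)\frac{\sigma\mu}{200\sqrt S}.$$
Since $\sigma$ and $\mu$ do not depend on $S$, this is false for large $S$. $\lhd$

*Step 4: Flat lines.* A proper line is *flat* if the bottoms of its five items differ by at most $\theta$.

**Claim 3.** *If the lines $y$ and $y+\frac12$ are both proper and not rough, then one of them is flat.*

*Proof.* On each of the two lines, any two bottoms differ by at most $\theta$ or by at least $1-\theta$. All bottoms on $y$ are at least $y-1-f$. So if $y$ is not flat, it meets an item with bottom $t\in[y-f-\theta,y)$.

This item is also met by $y+\frac12$. All bottoms on that line lie in $[y-\frac12-f,y+\frac12)$, so they differ from $t$ by less than $1-\theta$, and hence by at most $\theta$. Any two of them then differ by at most $2\theta$, and hence by at most $\theta$. $\lhd$

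Divide $(0,H]$ into $q^{10}$ half-open *windows* of length $\omega:=H/q^{10}$. For large $M$ we have $\omega\ge4$. By Claim 3, a window without a flat line contains at least $\omega-2\ge\omega/2$ improper or rough lines. By Step 1 and Claim 2, these windows have total length $O(R_0/q)$.

*Step 5: Layers.* Choose one flat line in each window that has one. Let $e_1\le\dots\le e_t$ be the lowest bottoms on the chosen lines, taken from bottom to top. Set $e_0:=0$ and $e_{t+1}:=H$. *Layer $i$* consists of the items whose bottom lies in $[e_i,e_{i+1})$. We define
$$\ell_i:=e_{i+1}-e_i+\theta,\qquad k_i:=\lfloor\ell_i\rfloor .$$
Then $\sum\ell_i=H+O(1/q)$.

For $i<t$, each item of layer $i$ lies below an item of the next chosen line, so its top is at most $e_{i+1}+\theta$. Thus every layer $i$ lies between the heights $e_i$ and $e_i+\ell_i$. Each of its items is met by a horizontal line at one of the heights $e_i+1,\dots,e_i+k_i$.

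It remains to prove $\sum k_i\le R$. Indeed, the items have total width $R$, so at most $R$ horizontal lines can meet all of them only if there are exactly $R$ lines and each item is met once.

Call a layer *large* if $\ell_i>4\omega$, and *small* otherwise. Between the chosen lines, or ends of the packing, that bound a large layer, there are windows without flat lines of total length at least $\ell_i-2\omega-3\ge\ell_i/4$. Hence the values $\ell_i$ of the large layers sum to $O(R_0/q)$.

Each runner is met by a line of integral height. A proper line meets one runner, and an improper line meets at most $2N$. So only $O(R_0/q)$ of the $R_0$ runners lie in large layers.

*Step 6: Counting the surplus.* Let $\nu_i(x)\le k_i$ be the number of items of layer $i$ on the vertical line $x$. Let $s_i(x)$ be the total surplus of the runners among them. For each runner, width times surplus is at least $(1-5/q)\Phi/R_0$. By Step 5,
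$$\sum_{i\text{ small}}\int_0^1s_i(x)\,dx\ge\Phi-O(1/q).$$

If $\nu_i(x)=k_i$, then $s_i(x)\le\ell_i-k_i$. In a small layer we always have $s_i(x)\le4\omega f=O(1/q)$. So every small layer satisfies
$$s_i(x)\le(\ell_i-k_i)+O(1/q)\,\big(k_i-\nu_i(x)\big).$$
The right-hand side is non-negative for large layers as well. Furthermore,
$$\sum_i\int_0^1\big(k_i-\nu_i(x)\big)\,dx=\sum_ik_i-R=O(1).$$
Integrating and summing gives $\Phi\le\sum(\ell_i-k_i)+O(1/q)$, that is,
$$\sum k_i\le H-\Phi+O(1/q).$$
If $H\le R+\Phi+1-c_0/q$ for a sufficiently large absolute constant $c_0$, the right-hand side is less than $R+1$. ∎

By Lemma 3, all marker rows and gadget rows occur among the rows of a row packing. The order of the rows and the order within each row are still arbitrary.

Number the rows $1,\dots,R$ from bottom to top. Add two dummy rows $0$ and $R+1$, each consisting of one plain item of width $1$, with bottoms $-1$ and $H$. The *offset* of an item in row $r$ is its bottom minus $r-1$. The dummy items have offsets $0$ and $E$.

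**Observation 2.** *Along any vertical line, the offset grows from one row to the next by at least the surplus of the lower item.*

Suppose that some rows, including both dummy rows, are declared *left separators*. The rows strictly between two consecutive left separators form a *left pocket*, which may be empty. Its *depth* is the difference between the offsets of the leftmost items of the two separators. Right separators and right pockets are defined symmetrically. The depths $d(P)$ of all left and right pockets sum to $2E$.

The next lemma says that little of this depth exceeds the amount needed by a single gadget. We write $t_+:=\max\{t,0\}$.

**Lemma 6.** *In every row packing with $E\le\Phi+1$, the separators can be chosen such that no gadget row is a separator, the item of each separator at its wall has width at least $\Lambda$, and*
$$\sum_P\big(d(P)-42u\big)_+\le2(E-\Phi).$$

*Proof.* Fix a *central* vertical line close to $1/2$. It crosses all long items. We *discard* the marker in row $r$ if

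1. it touches a wall, or
2. a neighboring row is a gadget row or has a marker that touches a wall, or
3. the offset on the central line grows by at least $21u$ from row $r-1$ to row $r+1$, or
4. a neighboring row is a marker row of a smaller level.

We have $E\le2\Phi=42uS$. By Observation 2, rules 1 and 3 each apply to at most $4S$ markers. Rule 2 then applies to at most $14S$ markers. The cells of these markers have total length at most $22S\cdot\Lambda/(60S)$. The cells of the markers discarded by rule 4 have total length at most
$$\sum_{j=1}^{2S}2(60S)^j\cdot\frac{\Lambda}{(60S)^{j+1}}=\frac{4\Lambda}{60}.$$
Together this is less than $\Lambda/2$.

A marker that does not touch a wall lies between the short and the long item of its row. It therefore covers its cell or the mirror image of its cell, apart from two margins of length $\tau_\rho$. All margins have total length at most $\Lambda/40$.

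Choose $x\in(\Lambda,2\Lambda)$ outside all margins and all cells of discarded markers. In each level, *select* the marker whose cell contains $x$. Each of the $2S$ selected markers is crossed by the vertical line $x$ or by the vertical line $1-x$.

**Claim 4.** *For a selected marker on the line $x$, at least one of the two items directly above and below it on this line touches the left wall.*

*Proof.* By rule 2, neither neighboring row is a gadget row. If a neighboring row is a dummy row or consists of frame items, its leftmost item is wider than $2\Lambda$, and we are done.

Otherwise both are marker rows whose markers do not touch a wall. Neither of these markers is on the line $x$. If one were, two selected markers of different levels would be in neighboring rows, and rule 4 would have discarded one of them. The two items on the line $x$ cannot both be long, by Observation 2 and rule 3. So one of them is short, and it touches the left wall. $\lhd$

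For each selected marker on $x$, we make the row of one such item a left separator. We choose the right separators in the same way using $1-x$, and we add the dummy rows on both sides. The first two requirements of the lemma hold.

Every selected marker on $x$ lies in the first or last row of a left pocket. So a left pocket contains at most two of them. By Observation 2, its depth is at least $21u$ times their number. The same holds on the right. Hence
$$\sum_P\min\{d(P),42u\}\ge21u\cdot2S=2\Phi .$$
Subtracting this from $\sum_Pd(P)=2E$ proves the lemma. ∎

## 5 Hardness

We now show that a packing of small height must solve the gadget somewhere.

**Lemma 7.** *Every row packing with $E<\Phi+1$ contains three gadget rows of types 1, 2 and 3 with the following property. All their thin items lie between one wall and the long items, and their orders, read from that wall, give an arrangement of load at most $42$ in the sense of Section 2.*

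*Proof.* Choose the separators as in Lemma 6. In a gadget row, the thin items on one side of the long item form a *part*, provided that there are any. A row has either one *whole* part or two *half* parts. We assign each part to the pocket on its side that contains its row.

The *load* $\lambda(P)$ of a pocket is the largest total weight of the items from its parts on one vertical line. It is an integer. All parts lie within distance $\Lambda$ of their wall, so Observation 2 gives $u\lambda(P)\le d(P)$.

We give each whole part a *base* and a *value*:

| Type | 1 | 2 | 3 |
|---|---|---|---|
| Base | $8$ | $25$ | $9$ |
| Value | $8+\frac8{42}$ | $25-\frac{16}{42}$ | $9+\frac9{42}$ |

A half part gets half of each. Let $\beta(P)$ and $v(P)$ be the total base and the total value in $P$. Then $\sum_Pv(P)=S(42+\frac1{42})$.

Call $P$ *exact* if $\lambda(P)\le42$ and its parts are three whole parts, one of each type. They may come from different copies of the gadget. By Observation 1, an exact pocket proves the lemma.

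**Claim 5.** *If $P$ is not exact, then $v(P)\le\lambda+7(\lambda-42)_+$, where $\lambda=\lambda(P)$.*

*Proof.* We may assume that $P$ has at least one part. A vertical line close to the wall crosses all parts of $P$. The value of a part is at most $8/7$ times the smallest weight of its type, so $v(P)\le8\lambda/7$. This proves the claim if $\lambda\ge43$.

Now let $\lambda\le42$. At most one part has type 2, because the weights of that type are at least $22$. We always have $v(P)\le\frac{43}{42}\beta(P)$, so $\lambda\ge\beta(P)+1$ implies $v(P)\le\lambda$.

*Case 1: There is a half part.* The item at the wall has weight at least the base plus $4$ in a half part, at least the base in a whole part of type 1 or 3, and at least the base minus $3$ in a whole part of type 2. Hence $\lambda\ge\beta(P)+1$.

*Case 2: All parts are whole and none has type 2.* By Observation 1, some vertical line crosses all parts and passes through a high item. Hence $\lambda\ge\beta(P)+1$.

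*Case 3: All parts are whole and one has type 2.* Let $t$ be the total base of the other parts. By Observation 1, some vertical line crosses all parts and passes through an $A$-item. So $\lambda\ge25+t$, and thus $t\le17$. If $t=17$, the other parts are one of type 1 and one of type 3, and $P$ is exact. Therefore $t\le16$, and
$$v(P)=25+t+\frac{t-16}{42}\le\lambda.\qquad\lhd$$

Assume that no pocket is exact. Multiply Claim 5 by $u$, sum over all pockets and apply Lemma 6. This gives
$$2\Phi+16=uS\Big(42+\frac1{42}\Big)\le\sum_Pd(P)+7\sum_P\big(d(P)-42u\big)_+\le2\Phi+16(E-\Phi).$$
Hence $E\ge\Phi+1$, a contradiction. ∎

*Proof of Theorem 1.* The surpluses in our instance are $0$, $g$, $f$ and $ku$ for $k\in\{8,9,11,21,22,23,24,25\}$. So there are at most eleven heights, and the largest is $h':=1+25u$. Let $m':=R+\Phi+21u+q^{-3}$. We choose $q$ and then $S$ so large that
$$(1-\eta)h'\le1-c_0/q-21u-q^{-3}.$$
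In particular, every item has height at least $(1-\eta)h'$.

If the input is solvable, then $\mathrm{OPT}\le m'$ by Lemma 4. Conversely, a packing of height at most $m'+(1-\eta)h'$ is a row packing by Lemma 5, and it has $E<\Phi+1$. By Lemmas 7 and 1, the input is then solvable.

The item heights and $m'$ are rational numbers that do not depend on the input. Multiplying them by a common denominator turns $m'$ and $h'$ into integers $m$ and $h$. Multiplying all widths by $W$ makes them integral. The instance has $\Theta_\eta(n)$ items, and $W$ is polynomial in $n$ and $Z$. The source problem is strongly NP-complete, so we may assume that $Z$ is polynomial in $n$. ∎

*Proof of Corollary 1.* We may assume $c\ge0$. Apply Theorem 1 with $\eta=(1-c)/2$ and set $\varepsilon=\eta h/m$. If $\mathrm{OPT}\le m$, the assumed algorithm returns a packing of height at most $m+(1-\eta)h$. It thus distinguishes the two cases in polynomial time. ∎

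*Proof of Corollary 2.* The upper bound follows from the guarantee $(1+\varepsilon)\mathrm{OPT}+h_{\max}$ of [10]. For the lower bound, fix $\eta$ and add $j=\lceil1/\alpha\rceil$ items of width $W$ and height $h$ to the instances of Theorem 1. This increases the optimum by exactly $jh$ and ensures $h_{\max}\le\alpha\,\mathrm{OPT}$. Therefore
$$\varrho(\alpha)\ge1+\frac{(1-\eta)h}{m+jh}.$$
It follows that $\liminf_{\alpha\to0}(\varrho(\alpha)-1)/\alpha\ge1-\eta$ for every $\eta>0$. ∎

*Proof of Theorem 2.* Apply the construction to the solvable input $a_i=b_i=1$, $z_i=2$. Then $\mathrm{OPT}\le m$. By Lemmas 5, 7 and 1, every packing of height at most $m+(1-\eta)h$ has a horizontal line that meets $n$ items of kind $A$ and, between any two of them, an item of another height. A box containing two of these $A$-items would overlap such an item. So they lie in $n$ different uniform boxes. ∎

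## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the additive term $h_{\max}$ of Jansen and Solis-Oba is optimal even for pseudo-polynomial algorithms. Running time polynomial in $W$ improves the absolute ratio for Strip Packing, but it gives no first-order improvement when all items are short compared with the optimum.

The quotient $m/h$ in our construction is very large, and we have not tried to reduce it. Our bound therefore says nothing new about $\varrho(\alpha)$ for moderate values such as $\alpha=1/2$, and the order of the term $o(\alpha)$ in Corollary 2 remains open. The proof also relies on wide items that cannot be sliced. It would be interesting to know the best coefficient of $h_{\max}$ when all items are narrow, and for Demand Strip Packing.

## References

1. A. Adamaszek, T. Kociumaka, M. Pilipczuk, M. Pilipczuk. Hardness of approximation for strip packing. *ACM Trans. Comput. Theory*, 2017. arXiv:1610.07766.
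2. M. Bougeret, P.-F. Dutot, K. Jansen, C. Robenek, D. Trystram. Approximation algorithms for multiple strip packing and scheduling parallel jobs in platforms. *Discrete Math. Algorithms Appl.*, 2011.
3. E. G. Coffman Jr., M. R. Garey, D. S. Johnson, R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM J. Comput.* 9(4):808–826, 1980.
4. W. Gálvez, F. Grandoni, S. Ingala, A. Khan. Improved pseudo-polynomial-time approximation for strip packing. FSTTCS 2016.
5. M. R. Garey, D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
6. S. Henning, K. Jansen, M. Rau, L. Schmarje. Complexity and inapproximability results for parallel task scheduling and strip packing. arXiv:1705.04587.
7. K. Jansen, M. Rau. Improved approximation for two dimensional strip packing with polynomial bounded width. WALCOM 2017.
8. K. Jansen, M. Rau. Closing the gap for pseudo-polynomial strip packing. ESA 2019. arXiv:1712.04922.
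9. K. Jansen, M. Rau, M. Tutas. Hardness and tight approximations of demand strip packing. arXiv:2404.15917.
10. K. Jansen, R. Solis-Oba. Rectangle packing with one-dimensional resource augmentation. *Discrete Optimization* 6(3):310–323, 2009.
11. K. Jansen, R. Thöle. Approximation algorithms for scheduling parallel jobs. *SIAM J. Comput.*, 2010.
12. D. Kar, A. Khan, A. Wiese. Approximation schemes and structural barriers for the two-dimensional knapsack problem with rotations. arXiv:2603.23970.
13. C. Kenyon, E. Rémila. A near-optimal solution to a two-dimensional cutting stock problem. *Math. Oper. Res.* 25(4):645–656, 2000.
14. A. Khan, A. Lonkar, A. Maiti, A. Sharma, A. Wiese. Tight approximation algorithms for two-dimensional guillotine strip packing. ICALP 2022.
15. G. Nadiradze, A. Wiese. On approximating strip packing with a better ratio than 3/2. SODA 2016.
16. OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.
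17. M. Sviridenko. A note on the Kenyon–Remila strip-packing algorithm. *Inf. Process. Lett.*, 2012.
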